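\documentclass[aps,prx,twocolumn,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\CE}{\mathcal{C}_{\rm E}}
\newcommand{\tCE}{\tilde{\mathcal{C}}_{\rm E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}

\begin{document}

\title{A short proof of the entanglement-assisted capacity theorem for quantum multiple-access channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the regularized formula of Shi, Hsieh, Guha, Zhang and Zhuang for the entanglement-assisted classical capacity region of a quantum multiple-access channel. There may be any number of senders, each sharing unlimited entanglement with the receiver and none with the other senders. The code is position-based, and the receiver applies the ordinary pretty-good measurement once. Its error is at most the trace norm of the off-diagonal part of a Gram matrix. We split this part according to which messages differ and bound each piece by the Cauchy--Schwarz inequality. The law of large numbers then gives achievability, and data processing gives the converse. The proof needs no successive decoding, tilted states, typical subspaces, quantum Stein lemma or earlier coding theorem. It holds on separable Hilbert spaces, for both average and maximal error. For finite-dimensional systems, we also recover the meaning of the one-shot region as the capacity region of codes that are separable across channel uses.
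\end{abstract}

\maketitle

\section{Introduction}

Entanglement shared in advance can raise the rate at which a quantum channel carries classical messages. With one sender, the best entanglement-assisted (EA) rate is the largest quantum mutual information across the channel~\cite{BSST}. In a multiple-access channel (MAC), several senders compete for one receiver, and the achievable rates form a region. Winter found this region for classical inputs without assistance~\cite{Winter}. Hsieh, Devetak and Winter found the EA region for two senders and conjectured the general formula~\cite{HDW}. Shi, Hsieh, Guha, Zhang and Zhuang established it for any number $s$ of senders~\cite{Shi}.

The difficulty lies in achievability. Decoding can fail in $2^s-1$ ways, one for each nonempty set of wrong messages, and the tests that guard against these failures need not commute. Earlier proofs deal with this in two ways.

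The first is to decode one sender at a time. One controls the disturbance caused by each measurement, reaches the corners of a polytope, and fills in the polytope by time sharing. The proof in Ref.~\cite{Shi} inherits these steps from Winter's theorem. It adds a generalized Pauli encoding and an entropy lemma for typical subspaces from Ref.~\cite{BSST}. Position-based coding~\cite{AJW1} is a simpler encoding that can also be decoded successively~\cite{AJW2}. That route still needs the disturbance estimates and the corner points, together with the quantum Stein lemma~\cite{HP}.

The second is to decode all senders at once. The direct analyses in Refs.~\cite{QWW,Cheng} call for a single test that rejects all $2^s-1$ alternatives. Sen obtained simultaneous decoders by tilting subspaces in an enlarged Hilbert space~\cite{Sen}. The closest work to ours is Wilde's recent simplification of that method~\cite{Wilde}, which recovers the EA rates for any $s$ by position-based coding. Wilde attaches auxiliary labels to the output states and uses tilting to merge the separate tests into one. He then applies Cheng's trace inequality~\cite{Cheng} to the pretty-good measurement (PGM) of the labelled states and removes the labels. The tests come from the quantum Stein lemma.

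In this work, we show that the tests never have to be merged or measured. We bound the error of the PGM of the actual output states by a trace norm, and split that norm into $2^s-1$ terms. Each term is estimated with its own operator. Since these operators occur only in the estimate, they need not even be positive, and a matrix with some entries deleted takes the place of Stein's lemma. The only nonelementary fact used in proving the capacity theorem is data processing for the relative entropy, in the converse.

The ingredients have the following origins. The encoding is due to Anshu, Jain and Warsi~\cite{AJW1}, in the MAC form of Qi, Wang and Wilde~\cite{QWW}. Analyzing the PGM through a Gram matrix goes back to Refs.~\cite{HJSWW,Holevo}; see Ref.~\cite{Montanaro} for mixed states. Splitting a trace norm over subsets of users, so that each term can be smoothed separately, is the telescoping idea that Colomer and Winter~\cite{CW} and Cheng, Gao and Berta~\cite{CGB} introduced for decoupling and convex splitting. Our threshold operator comes from Li's work on hypothesis testing~\cite{Li}, with his orthogonalization step omitted. The converse follows the testing arguments of Refs.~\cite{MW,AJW2}. Our contribution is to apply the splitting to the Gram matrix, which gives Lemma~\ref{lem:packing} and the resulting short proof.

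\section{Results}

We first state the capacity theorem, and then describe the code and the bound on its error. Formal definitions and all proofs are in the appendices.

\subsection{EA capacity theorem for the MAC}

\subsubsection{Channels and notation}

An $s$-sender MAC is a quantum channel $\calN$ from $A=A_1\cdots A_s$ to $B$, where sender $k$ controls $A_k$. She has a message $m_k\in M_k$ and shares an arbitrary state with the receiver. The states belonging to different senders are in tensor product. The capacity region $\CE(\calN)$ consists of the rate vectors $R=(R_1,\dots,R_s)$ that can be approached with vanishing error (see Appendix~\ref{app:formalism}). Hilbert spaces are separable, and logarithms are to base two. For $J\subseteq\{1,\dots,s\}$, we write $R[J]=\sum_{k\in J}R_k$ and $M[J]=\prod_{k\in J}M_k$, and similarly for quantum systems.

Let $\phi=\bigotimes_k\phi_k$, where $\phi_k$ is a pure state of the signal $A_k$ and an idler $A'_k$. Define
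\begin{equation}
\rho=(\calN\otimes\id)(\phi),\qquad
\sigma_J=\rho_{A'[J]}\otimes\rho_{BA'[J^c]}.
\label{eq:states}
\end{equation}
The idlers are in a product state, so
\begin{align}
I(A'[J];B|A'[J^c])_\rho&=I(A'[J];BA'[J^c])_\rho\nonumber\\
&=D(\rho\|\sigma_J),
\label{eq:cmi}
\end{align}
where $D$ is the relative entropy. If some of the entropies involved are infinite, the last expression serves as the definition.

\subsubsection{Capacity theorem}

\begin{theorem}[Shi et al.~\cite{Shi}]
\label{thm:main}
For a pure product state $\phi$, let $\tCE(\calN,\phi)$ be the set of nonnegative rate vectors satisfying
\begin{equation}
R[J]\le I(A'[J];B|A'[J^c])_\rho\quad\text{for all }J.
\label{eq:region}
\end{equation}
Let $\CE^{(1)}(\calN)={\rm Conv}\big[\bigcup_\phi\tCE(\calN,\phi)\big]$ be the one-shot region. Then every $s$-sender MAC satisfies
\begin{equation}
\CE(\calN)=\overline{\bigcup_{\ell\ge1}\frac1\ell\,\CE^{(1)}(\calN^{\otimes\ell})}.
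\label{eq:main}
\end{equation}
\end{theorem}

We make three remarks. First, we prove achievability for maximal error and the converse for average error, so both criteria give the same region.

Second, the proof works in infinite dimension without truncating the channel. This includes the bosonic MACs studied in Ref.~\cite{Shi}, and Appendix~\ref{app:proof} explains how to impose their photon-number constraints.

Third, Ref.~\cite{Shi} gives $\CE^{(1)}$ an operational meaning. We prove this too, in Appendix~\ref{app:oneshot}; it is not used for Eq.~\eqref{eq:main}.

\begin{proposition}
\label{prop:oneshot}
Suppose that the channel and the shared entanglement are finite-dimensional. Then $\CE^{(1)}(\calN)$ is the capacity region of codes whose encoded states are separable across channel uses. Product states suffice to achieve it.
\end{proposition}

\subsection{A simultaneous decoder for the EA MAC}
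\label{sec:code}

\subsubsection{Encoding}

Fix $\phi$ and a block length $n$. Sender $k$ shares $|M_k|$ copies of $\phi_k^{\otimes n}$ with the receiver, one for each message. To send $m_k$, she feeds the signals of copy $m_k$ into $\calN^{\otimes n}$ and discards her other signals. For $m=(m_1,\dots,m_s)$ in $M=\prod_kM_k$, let $\beta_m$ be the resulting state of $B^n$ and all the idlers.

Write $m\sim_Jm'$ if $m_k\ne m'_k$ exactly for $k\in J$. Let $Q_m$ be the subsystem consisting of $B^n$ and, for each $k$, the idlers of copy $m_k$. An idler whose signal was discarded is uncorrelated with everything else the receiver holds. Therefore
\begin{equation}
(\beta_{m'})_{Q_m}=
\begin{cases}
\rho^{\otimes n},&m=m',\\
\sigma_J^{\otimes n},&m\sim_Jm',\ J\neq\varnothing.
\end{cases}
\label{eq:marginals}
\end{equation}

\subsubsection{Decoding and error bound}

The receiver uses the PGM $\Lambda_m=\Sigma^{-1/2}\beta_m\Sigma^{-1/2}$, where $\Sigma=\sum_m\beta_m$. Appendix~\ref{app:lemmas} gives a form of this definition that is valid in any dimension. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms.

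\begin{lemma}[Packing]
\label{lem:packing}
Let $\{\beta_m\}$ be any states indexed by a finite product set $M=M_1\times\dots\times M_s$. For each $m$ and each nonempty $J$, let $T^J_m$ be any bounded operator, and put
\begin{align}
a_J&=\frac1{|M|}\sum_m\big\|\sqrt{\beta_m}\,(1-T^J_m)\big\|_2^2,\\
b_J&=\frac1{|M|}\sum_{(m,m'):\,m\sim_Jm'}\big\|T^J_m\sqrt{\beta_{m'}}\big\|_2^2.
\end{align}
For uniformly distributed $m$, the PGM has error probability
\begin{equation}
P_{\rm e}\le\sum_{J\ne\varnothing}\Big(2^{|J|}\sqrt{a_J}+\sqrt{b_J}\Big).
\label{eq:packing}
\end{equation}
\end{lemma}

When $T^J_m$ is a projector, $a_J$ is the probability of rejecting the true message, and $b_J$ is the expected number of accepted wrong messages with error pattern $J$. As in Refs.~\cite{Sen,Wilde}, no relation between the operators for different $J$ is required. By Eq.~\eqref{eq:marginals}, the term for $J$ concerns only the pair $\rho^{\otimes n},\sigma_J^{\otimes n}$, so it can be made small whenever $R[J]<D(\rho\|\sigma_J)$. These are the inequalities of the theorem.

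\section{Discussion}

We have derived the EA capacity region from one bound on the PGM, the law of large numbers and data processing. For a fixed source $\phi$, one measurement reaches every point of $\tCE(\calN,\phi)$. Time sharing enters only because the statement of the theorem contains a convex hull.

The short proof has two costs. Like other position-based codes, ours uses exponentially many copies of $\phi$. The theorem allows this, but the scheme of Ref.~\cite{Shi} consumes far less entanglement. Also, the square roots in Eq.~\eqref{eq:packing} are harmless for capacity but weaken the bound at finite block length. We have not tried to optimize error exponents.

Lemma~\ref{lem:packing} assumes nothing about the states apart from the product form of their index set. It may therefore shorten other network coding proofs that now rely on tilting.

\appendix

\section{Definitions}
\label{app:formalism}

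An $(n,R,\epsilon)$ code has finite message sets with $|M_k|\ge2^{nR_k}$. Sender $k$ shares a state $\psi_k$ with the receiver, whose part is $E_k$, and the overall shared state is $\bigotimes_k\psi_k$. For each $m_k$, she applies a channel from her part to $A_k^n$. This produces an encoded state $\xi_k^{m_k}$ on $A_k^nE_k$, whose marginal on $E_k$ does not depend on $m_k$. The receiver measures $B^nE$, where $E=E_1\cdots E_s$, and must find each $m$ with probability at least $1-\epsilon$. Under the average-error criterion, this is required only on average over uniform $m$.

A vector $R\ge0$ is achievable if, for all $\epsilon,\delta>0$ and all large $n$, there is an $(n,R-\delta,\epsilon)$ code. Here $\delta$ is subtracted from every entry. The set $\CE(\calN)$ of achievable vectors is closed because of the slack $\delta$. It is convex because two codes can be run on consecutive blocks. It contains $\CE(\calN^{\otimes\ell})/\ell$ because channel uses can be grouped into blocks of $\ell$, leaving fewer than $\ell$ idle.

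Let $\rho=\sum_ip_i\kb{e_i}{e_i}$ and $\sigma=\sum_jq_j\kb{f_j}{f_j}$ be states written in orthonormal eigenbases. Their relative entropy is
\begin{equation}
D(\rho\|\sigma)=\sum_{i,j}p_i|\ip{e_i}{f_j}|^2\log\frac{p_i}{q_j}\in[0,\infty].
\label{eq:D}
\end{equation}
The data-processing inequality~\cite{Lindblad} says that $D(\rho\|\sigma)$ cannot increase when the same channel or measurement is applied to both states.

\section{Packing and threshold lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Put $X_m=\sqrt{\beta_m/|M|}$. Form the block row and the block-diagonal matrix
\begin{equation}
W=\sum_m\bra m\otimes X_m,\qquad X=\sum_m\kb mm\otimes X_m,
\end{equation}
so that $\|W\|_2=\|X\|_2=1$. The Gram matrix $G=W^\dagger W$ has blocks $X_mX_{m'}$, and its block-diagonal part is $X^2$.

\emph{Step 1: from the error to the Gram matrix.} Take the polar decomposition $W=US$, where $S=\sqrt G=U^\dagger W$. The PGM is $\Lambda_m=U(\kb mm\otimes1)U^\dagger$. These operators sum to the projector $UU^\dagger$, whose range contains the support of every $\beta_m$. The probability that $m'$ is sent and $m$ is decoded is
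\begin{equation}
\Tr(\Lambda_mX_{m'}^2)=\big\|\bra mU^\dagger W\ket{m'}\big\|_2^2=\|S_{mm'}\|_2^2.
\end{equation}
Since $X$ has no off-diagonal blocks,
\begin{equation}
P_{\rm e}=\sum_{m\ne m'}\|S_{mm'}\|_2^2\le\|S-X\|_2^2\le\|G-X^2\|_1.
\label{eq:gram}
\end{equation}
The last step is the Powers--St{\o}rmer inequality~\cite{PS}, whose proof we recall. If $v$ is a unit eigenvector of $S-X$ with eigenvalue $\lambda$, then $S,X\ge0$ gives
\begin{equation}
|\bra v(S^2-X^2)\ket v|=|\lambda|\,\bra v(S+X)\ket v\ge\lambda^2.
\end{equation}
Summing over an eigenbasis proves the inequality.

\emph{Step 2: splitting by error pattern.} Let $\Delta_k$ erase all blocks with $m_k\ne m'_k$. It is an average of unitary conjugations, so it does not increase the trace norm. The map
\begin{equation}
\calP_J=\prod_{k\in J}(\id-\Delta_k)\prod_{k\notin J}\Delta_k
\end{equation}
keeps exactly the blocks with $m\sim_Jm'$, and increases the trace norm by a factor of at most $2^{|J|}$. Every off-diagonal block has exactly one nonempty pattern, so
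\begin{equation}
G-X^2=\sum_{J\ne\varnothing}\calP_J(G).
\label{eq:split}
\end{equation}

\emph{Step 3: bounding one term.} Fix $J$ and write
\begin{equation}
X_mX_{m'}=X_m(1-T^J_m)X_{m'}+X_mT^J_mX_{m'}.
\end{equation}
Summing over $m\sim_Jm'$ gives $\calP_J(G)=\calP_J(ZW)+XY$, where
\begin{align}
Z&=\sum_m\ket m\otimes X_m(1-T^J_m),\\
Y&=\sum_{m\sim_Jm'}\kb m{m'}\otimes T^J_mX_{m'}.
\end{align}
By definition, $\|Z\|_2^2=a_J$ and $\|Y\|_2^2=b_J$. The Cauchy--Schwarz inequality now yields
\begin{align}
\|\calP_J(G)\|_1&\le2^{|J|}\|Z\|_2\|W\|_2+\|X\|_2\|Y\|_2\nonumber\\
&=2^{|J|}\sqrt{a_J}+\sqrt{b_J}.
\end{align}
With Eqs.~\eqref{eq:gram} and \eqref{eq:split}, this proves Eq.~\eqref{eq:packing}.
\end{proof}

The next lemma supplies the operators $T^J_m$. Its proof uses the Nussbaum--Szko{\l}a distribution~\cite{NS} in the manner of Ref.~\cite{Li}.

\begin{lemma}[Threshold]
\label{lem:threshold}
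For states $\rho,\sigma$ and a real number $r<D(\rho\|\sigma)$, there are bounded operators $T_n$ with
\begin{equation}
\big\|\sqrt{\rho^{\otimes n}}(1-T_n)\big\|_2\to0,\quad
\big\|T_n\sqrt{\sigma^{\otimes n}}\big\|_2^2\le2^{-nr}.
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:D}, $L=\log(p_i/q_j)$ has mean $D(\rho\|\sigma)$ under the distribution $P(i,j)=p_i|\ip{e_i}{f_j}|^2$. Use bold indices for the product eigenbases of $\rho^{\otimes n}$ and $\sigma^{\otimes n}$. By the weak law of large numbers, the event $p_{\bm i}>2^{nr}q_{\bm j}$ has $P^n$-probability tending to one. (If the mean is infinite, apply the law to $\min\{L,c\}$ for large $c$. This is integrable because $\mathbb E\,2^{-L}\le1$.) Choose finite subsets $F_n$ of these events with $P^n(F_n)\to1$, and set
\begin{equation}
T_n=\sum_{(\bm i,\bm j)\in F_n}\ket{e_{\bm i}}\ip{e_{\bm i}}{f_{\bm j}}\bra{f_{\bm j}}.
\end{equation}
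Thus $T_n$ is the identity, written between the two bases, with its entries outside $F_n$ deleted. Computing the norms in these bases gives
\begin{align}
\big\|\sqrt{\rho^{\otimes n}}(1-T_n)\big\|_2^2&=1-P^n(F_n),\\
\big\|T_n\sqrt{\sigma^{\otimes n}}\big\|_2^2&=\sum_{F_n}q_{\bm j}|\ip{e_{\bm i}}{f_{\bm j}}|^2\le2^{-nr}P^n(F_n),
\end{align}
as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\subsection{Inner bound}

Fix $\phi$, $R\in\tCE(\calN,\phi)$ and $\delta>0$. Use the code of Sec.~\ref{sec:code} with $|M_k|=\lceil2^{n(R_k-\delta)}\rceil$. For each nonempty $J$, apply Lemma~\ref{lem:threshold} to $\rho$ and $\sigma_J$ with $r=R[J]-\delta/2$. Let $T^J_m$ be the resulting operator, acting on $Q_m$.

The summands of $a_J$ and $b_J$ are expectation values of operators on $Q_m$, since
\begin{align}
\|\sqrt\beta(1-T)\|_2^2&=\Tr[\beta(1-T)(1-T)^\dagger],\nonumber\\
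\|T\sqrt\beta\|_2^2&=\Tr[\beta\,T^\dagger T].
\end{align}
They can therefore be evaluated on the marginals in Eq.~\eqref{eq:marginals}. This gives $a_J\to0$ and
\begin{equation}
b_J\le2^{-n(R[J]-\delta/2)}\prod_{k\in J}(|M_k|-1)\le2^{-n\delta/2}.
\end{equation}
By Lemma~\ref{lem:packing}, the average error tends to zero.

Permuting the receiver's copies of the idlers permutes the states $\beta_m$, and hence permutes the PGM elements in the same way. These permutations act transitively on $M$, so all messages have the same error. Thus $\tCE(\calN,\phi)\subseteq\CE(\calN)$ for maximal error.

Now apply this result to each $\calN^{\otimes\ell}$. Since $\CE(\calN)$ is closed and convex and contains $\CE(\calN^{\otimes\ell})/\ell$, it contains the right side of Eq.~\eqref{eq:main}.

\subsection{Outer bound}

Take an $(n,R-\delta,\epsilon)$ code for average error. For each $k$, let $\phi_k$ be a purification, with purifying system $K_k$, of
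\begin{equation}
\frac1{|M_k|}\sum_{m_k}\kb{m_k}{m_k}_{M_k}\otimes\xi_k^{m_k}.
\end{equation}
Set $A'_k=M_kE_kK_k$. Then $\phi=\bigotimes_k\phi_k$ is a pure product input for $\calN^{\otimes n}$, and it defines $\rho$ and $\sigma_J$ by Eq.~\eqref{eq:states}.

Consider the test that runs the decoder on $B^nE$ and accepts if its guess for the messages in $J$ agrees with the register $M[J]$. On $\rho$, it accepts with probability $p\ge1-\epsilon$. On $\sigma_J$, the register $M[J]$ is uniform and independent of $B^nE$, because the marginal on $E[J]$ does not depend on the messages. The test then accepts with probability $q=1/|M[J]|$. Data processing gives
\begin{align}
D(\rho\|\sigma_J)&\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}\nonumber\\
&\ge(1-\epsilon)\log|M[J]|-1\nonumber\\
&\ge(1-\epsilon)\,n\,(R[J]-s\delta)-1.
\label{eq:converse}
\end{align}

Let $R$ be achievable and $0<t<1$. Choose $\epsilon,\delta$ small and $n$ large, so that the last line is at least $ntR[J]$ for every $J$ with $R[J]>0$. For the other $J$, the bound $D(\rho\|\sigma_J)\ge ntR[J]$ is trivial. Hence $tR\in\tCE(\calN^{\otimes n},\phi)/n$. Letting $t\to1$ puts $R$ in the right side of Eq.~\eqref{eq:main} and proves the theorem.\ \rule{0.5em}{0.5em}

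\medskip
\textbf{Remark.} Suppose that the inputs are bosonic and that sender $k$ may use at most $N_k$ photons per channel use on average. Then Eq.~\eqref{eq:main} holds with the inputs to $\calN^{\otimes\ell}$ restricted to those $\phi$ with at most $\ell N_k$ mean photons in $A_k^\ell$. Indeed, in the inner bound every transmitted block has the signal marginal of $\phi$, and idle uses can carry vacuum. In the outer bound, the signal marginal of $\phi$ is the average input of the code.

\section{Proof of Proposition~\ref{prop:oneshot}}
\label{app:oneshot}

All systems here are finite-dimensional. A code is separable across channel uses if $E_k=E_{k,1}\cdots E_{k,n}$ and each $\xi_k^{m_k}$ is a mixture of states that are products over the pairs $A_{k,u}E_{k,u}$, $1\le u\le n$.

\subsection{Inner bound}

The code of Sec.~\ref{sec:code} has product encoded states, with $E_{k,u}$ holding the $|M_k|$ idlers for use $u$. Time sharing preserves this form. Hence all of $\CE^{(1)}(\calN)$ is achievable with product states.

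\subsection{Outer bound}

Take a separable code with uniform messages. Let the classical register $V_k$ record $m_k$ and the term of the mixture. Given $V=V_1\cdots V_s$, the state of $B^nE$ is a product over the uses. Let $A'_{k,u}$ consist of $V_kE_{k,u}$ and a system purifying the state of $V_kE_{k,u}A_{k,u}$. This defines a pure product input $\phi^{(u)}$ for use $u$. Write $f_u(J)$ for the quantity in Eq.~\eqref{eq:cmi} at this input, and $H$ for the von Neumann entropy. Then
\begin{align}
&(1-\epsilon)\log|M[J]|-1\nonumber\\
&\quad\le I(M[J];B^n|EV[J^c])\nonumber\\
&\quad\le H(B^n|EV[J^c])-H(B^n|EV)\nonumber\\
&\quad\le\sum_u\big[H(B_u|E_uV[J^c])-H(B_u|E_uV)\big]\nonumber\\
&\quad\le\sum_uI(V[J]E_u[J];B_uE_u[J^c]V[J^c])\nonumber\\
&\quad\le\sum_uf_u(J).
\end{align}
The first inequality follows from Fano's inequality, data processing, and the independence of $M[J]$ from $EV[J^c]$. The second holds because $V[J]$ contains $M[J]$. The third uses strong subadditivity and the product form given $V$. The last two follow from the chain rule and data processing. As after Eq.~\eqref{eq:converse}, for each achievable $R$ and $0<t<1$ we obtain inputs $\phi^{(1)},\dots,\phi^{(n)}$ with
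\begin{equation}
tR[J]\le\frac1n\sum_uf_u(J)\quad\text{for all }J.
\label{eq:avg}
\end{equation}

It remains to pass from these averaged inequalities to the convex hull, which we do by Edmonds' greedy argument~\cite{Edmonds}. Fix weights $\lambda_k\ge0$. Relabel the senders so that $\lambda_1\ge\dots\ge\lambda_s\ge\lambda_{s+1}=0$, and put $J_k=\{1,\dots,k\}$ and $J_0=\varnothing$. For $k\in J$, the chain rule gives
\begin{equation}
f_u(J)-f_u(J\setminus\{k\})=I(A'_{k,u};B_uA'_u[J^c]).
\end{equation}
This increment is nonnegative and does not increase as $J$ grows. So the numbers $v^u_k=f_u(J_k)-f_u(J_{k-1})$ are nonnegative and satisfy
\begin{equation}
v^u[J]\le\sum_{k\in J}\big[f_u(J\cap J_k)-f_u(J\cap J_{k-1})\big]=f_u(J).
\end{equation}
That is, $v^u\in\tCE(\calN,\phi^{(u)})$. Summation by parts and Eq.~\eqref{eq:avg} give
\begin{equation}
\lambda\cdot tR=\sum_k(\lambda_k-\lambda_{k+1})\,tR[J_k]\le\frac1n\sum_u\lambda\cdot v^u.
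\end{equation}
Thus no nonnegative $\lambda$ separates $tR$ from $\CE^{(1)}(\calN)$.

The set $\CE^{(1)}(\calN)$ is convex and is closed under lowering coordinates toward zero. It is also compact, since one may take $A'_k\cong A_k$ and the bounds in Eq.~\eqref{eq:region} are continuous in $\phi$. Any nonnegative vector outside such a set is separated from it by a nonnegative $\lambda$. Hence $tR\in\CE^{(1)}(\calN)$, and letting $t\to1$ completes the proof.\ \rule{0.5em}{0.5em}

\end{document}
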